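\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{theorem*}{Theorem}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\NS}{\mathrm{NS}_5}
\newcommand{\prt}[1]{\smallskip\noindent\textbf{Part #1.}}

\title{Example-by-Example Fitting and Rank-One Collapse in Muon\\
with Exact and Finite-Step Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training guarantees for Muon on ReLU networks bound the total loss and do not
say how it is shared among the examples. We study this question for wide
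two-layer networks trained with small steps and arbitrary momentum. With exact
orthogonalization, and under an angle condition on the inputs, the error on
every example decreases monotonically, vanishes in finite time, and stays at
zero. Almost surely, no two errors vanish together. The rank of the gradient
therefore falls from $n$ to $0$ in unit steps, and training ends with the entire
loss on one example. The condition requires two leave-one-out angles to sum to
less than $\pi/2$, and this constant is optimal. It holds for $n$ random inputs
in dimension $d$ when $n/d$ tends to a limit below
$\frac12-\frac1{\pi(\pi+1)}\approx0.423$, whereas monotonicity fails for limits
in $[0.456,1)$. For Muon's five tuned Newton--Schulz steps and limits below
$1/4$, we prove that a narrow cone around each single-example state is
attracting. The gradient-update alignment there lies in $[0.696,0.702]$, which
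accounts for a terminal value measured by Roy and Chakraborty. The tuned
coefficients can also make six examples finish simultaneously from an open set
of initial errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Which training examples are still wrong when Muon is about to finish? Muon
updates a weight matrix along an approximate polar factor of its momentum buffer
\cite{jordan}. Roy and Chakraborty \cite{rc} prove that it drives a wide
two-layer ReLU network to any prescribed training loss, and their experiments
contain a clue about how it does so. The alignment between gradient and update
stays near $2.7$ for most of a run and then drops, even without momentum. Its
smallest recorded value is $0.695$, and the smallest alignment with a saved
buffer is $0.697$. Now the five tuned Newton--Schulz steps send the singular
value $1$ to $0.6964\ldots$, and this is the alignment of a rank-one matrix. In
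their setting, the rank of the gradient equals the number of examples with
nonzero error. These measurements suggest that Muon can finish with all examples
but one already fitted. Gradient flow in the kernel regime does nothing of the
kind: its errors are analytic in time, so a nonzero error never settles at zero.

Earlier analyses follow singular modes. Spectral descent learns them at equal
rates, and so completes the smaller ones first, in jointly diagonalizable linear
models \cite{vasudeva,dragutinovic}. Related behavior occurs in matrix
factorization \cite{kang,rhee}. In associative memories with orthogonal
embeddings, modes correspond to stored facts and Muon balances their progress
\cite{wang,li}, while for random embeddings Kim et al.\ \cite{kim} determine
storage capacity. On quadratics, finite Newton--Schulz iterations are known to
behave differently from the polar factor \cite{gonon,shulgin}. None of these
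results controls individual examples in a ReLU network. There, the normalized
activation patterns of two orthogonal inputs have inner product $1/2$, so
examples are not singular modes and the singular vectors rotate during training.
Table~\ref{tab:related} in the appendix lists the closest results.

Our analysis rests on two inequalities for a weighted sum of rank-one matrices.
The first says that the polar factor is aligned with every summand, by an amount
that does not depend on the weights. It gives monotone progress on each example.
The second bounds the curvature of the nuclear norm in each weight. It shows
that training contracts volume too slowly for a set of positive measure to reach
a state in which two errors vanish at once.

\begin{theorem*}[Informal statement]
Draw $n$ inputs uniformly from the unit sphere in $\R^d$, with
$n/d\to\rho<\frac12-\frac1{\pi(\pi+1)}$. With probability tending to one, the
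following holds for all labels. Run Muon with exact orthogonalization, learning
rate $\eta$ and momentum $\mu$. Measure time in units of $1/\eta$ steps, and let
the width tend to infinity and $\eta/(1-\mu)$ to zero. In the limit, each error
shrinks at a speed between $c(\rho)>0$ and $1$ until it vanishes, and it remains
zero afterwards. Almost surely over the initialization, the $n$ errors vanish at
$n$ distinct times.
\end{theorem*}

The same limit describes classical Newton--Schulz iterations of growing depth.
For the tuned five-step map we prove that nearly single-example states attract
locally, and that the almost-sure statement is false. All statements about
networks fix the data before the width grows, and we make no attempt to reduce
the width.

\section{Problem Setup and the Residual Flows}\label{sec:setup}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
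the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. If
$B=\sum_a\sigma_au_av_a^\top$ is a compact singular value decomposition, then
$\polar(B)=\sum_au_av_a^\top$.

\subsection{Network and Update}

We use the model of \cite{rc}. The inputs $x_1,\ldots,x_n\in\R^d$ are linearly
independent unit vectors with labels $y_i$, and
\[
 f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{0,w_r^\top x\},
 \qquad W=(w_1,\ldots,w_m).
\]
The weights $w_r(0)\sim\mathcal N(0,I_d)$ and
$a_r\sim\operatorname{Unif}\{\pm\sqrt2\}$ are independent, and only $W$ is
trained. Another value of $|a_r|$ would merely rescale outputs and labels. With
residuals $e_i(W)=y_i-f(x_i;W)$, the loss $\frac12\|e(W)\|_2^2$ has gradient
\[
 G(W)=-\sum_{i=1}^ne_i(W)\,x_i\,s_i(W)^\top,\qquad
 s_i(W)=m^{-1/2}\bigl(a_r\mathbf 1\{w_r^\top x_i\ge0\}\bigr)_{r=1}^m .
\]
Starting from $B_0=0$, Muon sets
\[
 G_k=G(W_{k-1}),\qquad B_k=\mu B_{k-1}+G_k,\qquad W_k=W_{k-1}-\eta O_k,
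\]
where $\mu\in[0,1)$. The \emph{exact} update is $O_k=\polar(B_k)$. The
\emph{classical} update applies $x\mapsto(3x-x^3)/2$ to the singular values of
$B_k/\|B_k\|_F$ a total of $K$ times. The \emph{tuned} update $\NS(B_k)$ instead
applies
\[
 \Phi=\phi^{\circ5},\qquad \phi(x)=3.4445x-4.7750x^3+2.0315x^5 .
\]
Each update sends $0$ to $0$.

\subsection{Limiting Flows}

Let $\Gamma_{ij}=x_i^\top x_j$. As $m\to\infty$, the Gram matrix of the gate
vectors $s_i(W_0)$ converges to
\begin{equation}\label{eq:Q}
 Q_{ij}=\tfrac12+\tfrac1\pi\arcsin\Gamma_{ij}.
\end{equation}
This matrix is positive definite, since every activation pattern has positive
probability. Fix unit vectors $s_1,\ldots,s_n$ with Gram matrix $Q$ and put
\[
 \G(e)=\sum_{i=1}^ne_ix_is_i^\top,\qquad N(e)=\|\G(e)\|_* .
\]
The norm $N$ depends only on $\Gamma$ and $Q$, and the rank of $\G(e)$ is the
number of nonzero coordinates of $e$. On each open orthant $N$ is analytic, with
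$\partial_iN(e)=x_i^\top\polar(\G(e))s_i$. We study the two flows
\begin{align}
 \dot e&\in-\partial N(e) &&\text{(polar flow)},\label{eq:polar}\\
 \dot e_i&=-x_i^\top\NS(\G(e))\,s_i &&\text{(tuned flow)}.\label{eq:tuned}
\end{align}
A solution of \eqref{eq:polar} is an absolutely continuous path that satisfies
it at almost every time. Because $\partial N$ is monotone, the distance between
two solutions never increases. In particular, solutions are unique.

\subsection{The Angle Condition}

Define the leave-one-out angles $\theta_i,\omega_i\in[0,\pi/2)$ by
\[
 \cos\theta_i=\operatorname{dist}\bigl(x_i,\spn\{x_j\}_{j\ne i}\bigr)
 =(\Gamma^{-1})_{ii}^{-1/2},\qquad
 \cos\omega_i=\operatorname{dist}\bigl(s_i,\spn\{s_j\}_{j\ne i}\bigr)
 =(Q^{-1})_{ii}^{-1/2},
\]
and let $\psi_i=\theta_i+\omega_i$.

\begin{assumption}[Angle condition]\label{ass}
For every $i$ we have $\psi_i<\pi/2$, or equivalently
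$\cos^2\theta_i+\cos^2\omega_i>1$.
\end{assumption}

The angles do not increase when examples are deleted, and they do not change
when some $x_j$ is replaced by $-x_j$ with $s_j$ held fixed.
Theorem~\ref{thm:main} and Lemmas~\ref{lem:align}--\ref{lem:face} hold for any
two linearly independent families of unit vectors, without the relation
\eqref{eq:Q}. In proving them we may therefore move any orthant to
$(0,\infty)^n$.

\section{Example-Wise Training Guarantee}\label{sec:main}

\begin{theorem}[One example at a time]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $e(t)$ be the polar flow.
\begin{enumerate}
\item[(a)] For every $e(0)$ there are times $\tau_1,\ldots,\tau_n$ such that
$|e_i|$ decreases on $[0,\tau_i)$ with speed in $[\cos\psi_i,1]$, and $e_i(t)=0$
for all $t\ge\tau_i$. In particular,
\[
 |e_i(0)|\le\tau_i\le\frac{|e_i(0)|}{\cos\psi_i}.
\]
\item[(b)] For Lebesgue-almost every $e(0)$, the times $\tau_i$ are positive and
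pairwise distinct. Hence $\G(e(t))$ has each of the ranks $n,n-1,\ldots,1$, in
this order, on a time interval of positive length.
\end{enumerate}
\end{theorem}

The bounds on $\tau_i$ do not involve the other residuals, however large they
are. Section~\ref{sec:proof} contains the proof. The next theorem connects the
flows to the network. Write
\[
 A_k=\frac{\langle G_k,O_k\rangle}{\|G_k\|_F},\qquad
 \mathcal A(e)=\frac{\langle\G(e),\NS(\G(e))\rangle}{\|\G(e)\|_F}.
\]

\begin{theorem}[Wide networks]\label{thm:net}
Fix the data and $T,\varepsilon>0$. Consider any sequence of runs with
$m\to\infty$ and $\eta/(1-\mu)\to0$. Then $e(W_0)$ converges in law to a
Gaussian vector that has a density. Start the flows at $e(0)=e(W_0)$.
\begin{enumerate}
\item[(a)] For the exact update, or the classical update with $K\to\infty$, the
polar flow satisfies $\max_{k\le T/\eta}\|e(W_k)-e(k\eta)\|_2\to0$ in
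probability.
\item[(b)] For the tuned update and the tuned flow, $e(W_k)-e(k\eta)$ and
$A_k-\mathcal A(e(k\eta))$ tend to zero in probability, uniformly over
$1\le k\le T/\eta$ with $\|e(k\eta)\|_2\ge\varepsilon$.
\end{enumerate}
\end{theorem}

The polar flow is $1$-Lipschitz in its initial value. In case (a), the residual
path thus converges in law to a polar flow whose initial value has a density.
Under Assumption~\ref{ass}, both conclusions of Theorem~\ref{thm:main} hold
almost surely for this limit, for \emph{every} label vector.

\begin{theorem}[Random inputs]\label{thm:random}
Let the inputs be independent and uniform on the sphere, with $d\to\infty$ and
$n/d\to\rho\in(0,1)$. The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $\rho<\rho_*:=\frac12-\frac1{\pi(\pi+1)}$, then
$\min_i\cos\psi_i\ge c(\rho)$ for a constant $c(\rho)>0$. If $\rho>\rho_*$,
Assumption~\ref{ass} fails.
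\item[(b)] If $\rho\ge0.456$, there is a nonempty open set of residuals at which
the polar flow strictly increases $|e_n|$.
\end{enumerate}
\end{theorem}

These two theorems are proved in Appendices~\ref{app:net} and~\ref{app:random}.
Below $\rho_*$, the total training time is $\Theta(\|e(0)\|_\infty)$, which is
$O(\sqrt{\log n})$ with high probability for bounded labels. For comparison, the
iteration budget of \cite{rc} corresponds to a time of order $\sqrt n$.

\medskip\noindent\textbf{Why $\pi/2$.}
Let $n=2$. Both examples have the same angles, with $|\Gamma_{12}|=\sin\theta$
and $|Q_{12}|=\sin\omega$. A $2\times2$ matrix satisfies
$\|M\|_*^2=\|M\|_F^2+2|\det M|$. In an open quadrant where
$e_1e_2\Gamma_{12}Q_{12}\le0$, the magnitudes $z_i=|e_i|$ therefore obey
\[
 N^2=z_1^2+z_2^2+2z_1z_2\cos\psi,\qquad
 \frac{d}{dt}(z_1\pm z_2)=-\frac{(1\pm\cos\psi)(z_1\pm z_2)}{N}.
\]
As $z_1/z_2\to0$ we get $\dot z_1\to-\cos\psi$. So the speed bound in
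Theorem~\ref{thm:main}(a) is sharp, and monotonicity fails when $\psi>\pi/2$.
When $\psi\ge\pi/2$, the ratio $|z_1-z_2|/(z_1+z_2)$ never increases, and the two
errors vanish together from the whole quadrant. For two examples,
Assumption~\ref{ass} is thus necessary as well as sufficient. Under
\eqref{eq:Q}, it says that the inputs are more than about $47.4^\circ$ apart.

\subsection{Alignment with Each Example}

\begin{lemma}[Alignment]\label{lem:align}
For every $e$ with $e_i\ne0$,
\[
 \sign(e_i)\,x_i^\top\polar(\G(e))\,s_i\ge\cos\psi_i .
\]
\end{lemma}

\begin{lemma}[Curvature]\label{lem:curv}
Under Assumption~\ref{ass}, for every $e\in(0,\infty)^n$,
\[
 e_i\,\partial_i^2N\le
 \Bigl(1-\frac{e_i\,\partial_iN}{N}\Bigr)\bigl(\partial_iN-\cos\psi_i\bigr).
\]
\end{lemma}

Both are proved in Appendix~\ref{app:ineq}. Lemma~\ref{lem:align} is a pointwise
statement, so it applies to any layer whose per-example gradients have rank one.
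Under the angle condition, the exact polar step is a common descent direction
for the batch, however the examples are weighted. Weight-independent control of
a polar factor also appears in the multiplicative perturbation bounds of Li
\cite{rcli}. Those bounds are normwise, whereas ours concerns one summand and
allows the families to be far from orthonormal.

\subsection{Behavior Near a Face}

When some errors are much smaller than the others, we need the curvature bound
with the share $e_i\partial_iN/N$ computed among the small errors alone. Fix a
nonempty $I\subseteq\{1,\ldots,n\}$ with complement $J$. For $i\in I$, let
$\tilde x_i$ and $\tilde s_i$ be the components of $x_i$ and $s_i$ orthogonal to
$\spn\{x_j\}_{j\in J}$ and $\spn\{s_j\}_{j\in J}$, respectively. Set
\[
 \tilde N(z)=\Bigl\|\sum_{i\in I}z_i\tilde x_i\tilde s_i^\top\Bigr\|_*,\qquad
 \chi_i(z)=\frac{z_i\,\partial_i\tilde N(z)}{\tilde N(z)} .
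\]

\begin{lemma}[Faces]\label{lem:face}
For $r>0$, $z\in(0,\infty)^I$ and $\bar e\in(0,\infty)^J$, let
$v(r,z,\bar e)=(\nabla N)(rz,\bar e)$. This map extends analytically to a
neighborhood of each point with $r=0$, and for $i\in I$,
\begin{equation}\label{eq:facegrad}
 v_i(0,z,\bar e)=x_i^\top\polar(\G(0,\bar e))\,s_i+\partial_i\tilde N(z).
\end{equation}
Under Assumption~\ref{ass} we also have $\chi_i\in[0,1]$ and
\begin{equation}\label{eq:facecurv}
 z_i\,\partial_i^2\tilde N(z)\le
 (1-\chi_i(z))\bigl(v_i(0,z,\bar e)-\cos\psi_i\bigr).
\end{equation}
\end{lemma}

See Appendix~\ref{app:face} for the proof.

\section{Proof of the Example-Wise Guarantee}\label{sec:proof}

We construct the flow face by face and then exclude ties by comparing volumes.
The volume comparison follows the pattern of classical proofs that collisions
are improbable in measure-preserving flows \cite{saari,aizenman}. Our flow
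contracts volume, and Lemma~\ref{lem:face} limits the rate at which it does so.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=\min_i\cos\psi_i>0$.

\paragraph{Fitted examples stay fitted.}
By Lemma~\ref{lem:align} and continuity, $N(z)$ is nondecreasing in each $|z_j|$
on every closed orthant. Let $e$ have support $S$. Put
$g_i=x_i^\top\polar(\G(e))s_i$ for $i\in S$ and $g_i=0$ otherwise. If $z_S$
denotes $z$ with the coordinates outside $S$ set to zero, then
\[
 N(z)\ge N(z_S)\ge\langle\polar(\G(e)),\G(z_S)\rangle=\langle g,z\rangle,
\]
with equality at $z=e$. Hence $g\in\partial N(e)$.

The field $g$ is analytic on the set of vectors with a given support and signs,
and $\sign(e_i)g_i\in[\cos\psi_i,1]$ for $i\in S$. Follow $\dot e=-g$ until a
coordinate vanishes, then continue with the smaller support. After at most $n$
stages this gives a solution of \eqref{eq:polar} for all time. By uniqueness,
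(a) follows.

\paragraph{Volume contraction before a tie.}
We now work in $(0,\infty)^n$. Let $\varphi_t$ be the flow map, $\tau(e)$ the
first time a coordinate vanishes, and $I(e)$ the set of coordinates that vanish
then. Fix a set $I$ of size $p\ge2$ and one trajectory with $I(e(0))=I$.

For $t<\tau$ write $r=\tau-t$ and $e(t)=(rz,\bar e)$. By (a), $z\in[c,1]^I$ and
$\bar e$ stays in a compact subset of $(0,\infty)^J$. Lemma~\ref{lem:face} shows
that $\partial_j^2N=O(1)$ for $j\in J$, with constants depending on the
trajectory. For $i\in I$ it gives
\begin{align*}
 \partial_i^2N(e)
 &=r^{-1}\partial_i^2\tilde N(z)+O(1)
   &&\text{by \eqref{eq:facegrad}}\\
 &\le(1-\chi_i)\,\frac{\partial_iN(e)-c}{e_i}+O(1)
   &&\text{by \eqref{eq:facecurv}}\\
 &\le-(1-c)(1-\chi_i)\,\frac{\dot e_i}{e_i}+O(1)
   &&\text{since $-\dot e_i=\partial_iN\le1$.}
\end{align*}
The shares $\chi_i$ are scale invariant, so
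$\sum_{i\in I}\chi_i\dot e_i/e_i=\frac d{dt}\log\tilde N(e_I)$. Summing over the
coordinates,
\[
 \tr\nabla^2N(e(t))\le
 -(1-c)\frac d{dt}\log\frac{\prod_{i\in I}e_i}{\tilde N(e_I)}+O(1).
\]
The quotient is of exact order $r^{p-1}$. By Liouville's formula, there is a
finite $L$ such that
\begin{equation}\label{eq:jac}
 \det D\varphi_t(e(0))=\exp\Bigl(-\int_0^t\tr\nabla^2N\Bigr)
 \ge L^{-1}(\tau-t)^{(p-1)(1-c)}\qquad\text{for all }t<\tau .
\end{equation}

\paragraph{A tie at the first exit has measure zero.}
For an integer $L$, let $Z_L$ be the set of initial values in $(0,L]^n$ with
$I(e)=I$ that satisfy \eqref{eq:jac}. These sets exhaust $\{I(e)=I\}$, and
$\tau\le L/c$ on $Z_L$. For $h>0$ and an integer $j\ge0$, consider the part of
$Z_L$ where $(j+1)h<\tau\le(j+2)h$. The map $\varphi_{jh}$ is a diffeomorphism
from the open set $\{\tau>jh\}$ onto its image. It sends this part into
$(0,2h]^I\times(0,L]^J$, with Jacobian at least $L^{-1}h^{(p-1)(1-c)}$. The part
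therefore has measure
\[
 O\bigl(h^{p-(p-1)(1-c)}\bigr)=O\bigl(h^{1+(p-1)c}\bigr),
\]
uniformly in $j$. Only $O(1/h)$ values of $j$ occur, so $Z_L\cap\{\tau>h\}$ has
measure $O(h^{(p-1)c})$. Letting $h\to0$ shows that $Z_L$ is null. Hence
$|I(e)|=1$ for almost every $e$.

\paragraph{Induction on the number of examples.}
Claim (b) is trivial for $n=1$. Let $n\ge2$ and $I(e)=\{i\}$. By
Lemma~\ref{lem:face} with $z=1$, the field $-\nabla N$ extends smoothly across
the face $\{e_i=0\}$ near the exit point. Its $i$th component there is at most
$-c$, so it is transverse to the face. By the flow-box theorem, the map from
initial values to exit points is a submersion near $e$. Preimages of null subsets
of the face are therefore null.

After the exit, the path is the polar flow of the other $n-1$ examples, which
satisfy Assumption~\ref{ass}. By induction, the exit points that lead to a later
tie form a null subset of the face. This proves (b).
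\end{proof}

\section{The Tuned Map and the Reported Measurements}\label{sec:tuned}

Appendix~\ref{app:tuned} records the scalar bounds
\begin{equation}\label{eq:Phi}
 \min\{400x,0.68\}\le\Phi(x)\le\min\{485x,1.21\}\ \text{ on }[0,1],\qquad
 0.6964\le\Phi\le0.6970\ \text{ on }[0.9995,1].
\end{equation}
They give $\frac d{dt}\frac12\|e\|_2^2\le-0.68\|\G(e)\|_F$, so the tuned flow
reaches the origin in finite time. Write $e_{-i}$ for $e$ with its $i$th
coordinate set to zero.

\begin{theorem}[Tuned five-step map]\label{thm:tuned}
The tuned flow has the following properties.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, whenever $e_i\ne0$,
\[
 -\frac d{dt}|e_i|\ge0.94\cos\psi_i-0.27
 -\frac1{\cos\psi_i}\Bigl(\frac{\|\G(e)\|_F}{400\,e_i}\Bigr)^2 .
\]
\item[(b)] For the random inputs of Theorem~\ref{thm:random} with $\rho<1/4$, the
following holds for all $i$ with probability tending to one. A nonzero
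trajectory that meets the cone $\|e_{-i}\|_2\le|e_i|/50$ enters the cone
$\|e_{-i}\|_2\le|e_i|/500$ before reaching the origin, and does not leave it. In
the smaller cone,
\[
 0.696\le\mathcal A(e)\le0.702 .
\]
\item[(c)] Six orthonormal inputs satisfy Assumption~\ref{ass}, yet there is a
nonempty open set of initial residuals from which all six errors remain
comparable and vanish at the same time.
\end{enumerate}
\end{theorem}

\paragraph{Progress on individual examples.}
If $\cos\psi_i\ge0.4$, part (a) shows that $|e_i|$ decreases at speed at least
$0.06$ whenever it exceeds $\|\G(e)\|_F/50$. Monotone progress thus survives the
tuned approximation above a relative threshold.

\paragraph{Terminal alignment.}
By \eqref{eq:Phi}, every nonzero $B$ satisfies
$\langle B,\NS(B)\rangle/\|B\|_F\ge\min\{400,\,0.68\|B\|_F/\|B\|_2\}$. The
buffer with alignment $0.697$ in \cite{rc} must therefore have
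$\|B\|_2\ge0.97\|B\|_F$, so it is close to rank one. Part (b) gives a mechanism
for this collapse that needs no momentum, and its range includes the ratio
$n/d=0.2$ of those experiments. Since (b) is asymptotic, it does not certify
their particular runs with $n=20$.

\paragraph{Stable ties.}
The limiting initial residual has a positive density, so the outcomes in (b) and
(c) have positive probability for every label vector. Part (c) shows that
Theorem~\ref{thm:main}(b) does not extend to the tuned coefficients. The cause is
a steep rise of $\Phi$ near $12^{-1/2}$, which pulls nearby singular values
together.

\section{Conclusion}

Under a sharp angle condition, and in the limit of large width and small steps,
Muon with exact orthogonalization improves every unfitted example and never
gives up a fitted one. Almost surely it completes the examples one at a time.
This holds for a number of random inputs proportional to the dimension. The tuned
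map keeps nearly single-example endings as local attractors, and it also creates
stable ties.

\textbf{Future work.} We leave open (i) the exact threshold for monotonicity,
for which we have the bounds $0.423$ and $0.456$; (ii) whether training still
ends on one example when monotonicity fails, in particular for $n>d$; and (iii)
the probabilities of the different endings of the tuned flow.

\section*{Reproducibility Statement}
No new experiments were run, and all quoted measurements come from \cite{rc}.
The polynomial orbits used in the proofs are listed in Appendix~\ref{app:tuned}.

\appendix
\section{Comparison with Prior Results}

\begin{table}[h]
\centering
\caption{What earlier analyses of Muon and spectral descent track.}
\label{tab:related}
\begin{tabular}{lll}
\toprule
Reference & Setting & Quantity\\
\midrule
\cite{vasudeva,dragutinovic} & jointly diagonalizable linear models & singular modes\\
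\cite{kang,rhee} & matrix factorization & singular modes\\
\cite{wang,li} & memories with orthogonal embeddings & individual facts\\
\cite{kim} & memories with random embeddings & storage capacity\\
\cite{rc} & wide ReLU network & total loss\\
\midrule
This work & wide ReLU network, random inputs, $\rho<\rho_*$ & every residual\\
\bottomrule
\end{tabular}
\end{table}

\section{Supporting Lemmas and Proofs}

\subsection{Alignment and curvature}\label{app:ineq}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Delete the examples with $e_j=0$ and change signs so that all $e_j>0$. Then
$U=\polar(\G(e))$ maps $\spn\{s_j\}$ isometrically onto $\spn\{x_j\}$. Replace
each $s_j$ by $Us_j$. This changes neither $N$ nor the angles, and it makes
$P=\G(e)$ symmetric and positive definite on the common span.

Write $x=x_i$, $s=s_i$ and $x^\top s=\cos\gamma$ with $\gamma\in[0,\pi]$, and
drop the index on the angles. We must show that $\gamma\le\psi$.

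Let $x^*$ and $s^*$ be the $i$th vectors of the two dual bases. Then $x^*-x$ is
orthogonal to $x$ and has length $\tan\theta$, while $s^*-s$ is orthogonal to $s$
and has length $\tan\omega$. Moreover $Ps^*=e_ix$ and $Px^*=P^\top x^*=e_is$.
With $V=(x,s)$, this gives
\begin{equation}\label{eq:uv}
 e_iV^\top P^{-1}V=\begin{pmatrix}u&1\\1&v\end{pmatrix},\qquad
 \begin{aligned}
 0<u&=x^\top s^*\le\bar u:=\cos\gamma+\sin\gamma\tan\omega,\\
 0<v&=s^\top x^*\le\bar v:=\cos\gamma+\sin\gamma\tan\theta.
 \end{aligned}
\end{equation}
In particular $\gamma\ne\pi$. The matrix is positive semidefinite, so
\begin{equation}\label{eq:det}
 0\le uv-1\le\bar u\bar v-1
 =\frac{\sin\gamma\,\sin(\psi-\gamma)}{\cos\theta\cos\omega}.
\end{equation}
Thus $\gamma=0$ or $\sin(\psi-\gamma)\ge0$, and in either case $\gamma\le\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Keep the notation above, so that $N=\tr P$ and $\partial_iN=\cos\gamma$. The
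shares $e_j\partial_jN/N$ are positive and sum to one, so the right side of the
claim is nonnegative. If $\gamma=0$, then $\|P+hxx^\top\|_*$ is affine for small
$h$ and the claim follows. Suppose $0<\gamma\le\psi$, so that $V$ has rank two.

\prt1 We reduce to the plane spanned by $x$ and $s$, using the shorted operator
$P_1=V(V^\top P^{-1}V)^{-1}V^\top$ \cite{anderson}. Since
$P^{-1/2}P_1P^{-1/2}$ is an orthogonal projector, $0\preceq P_1\preceq P$. A
$2\times2$ matrix with positive determinant satisfies
$\|M\|_*^2=(\tr M)^2+(M_{12}-M_{21})^2$. For small $h$, the triangle inequality
therefore gives
\[
 \|P+hxs^\top\|_*\le\tr(P-P_1)+\sqrt{(\tr P_1+h\cos\gamma)^2+h^2\sin^2\gamma},
\]
with equality at $h=0$. Let $F=e_i/\tr P_1$. Comparing second derivatives at
$h=0$, and using $\tr P_1\le N$,
\begin{equation}\label{eq:F}
 e_i\,\partial_i^2N\le F\sin^2\gamma,\qquad e_i/N\le F .
\end{equation}

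\prt2 By \eqref{eq:uv}, $F=(uv-1)/(u+v-2\cos\gamma)$. On the region $u,v>0$,
$uv\ge1$, the denominator is positive and $\partial_uF$ has the sign of
$v^2-2v\cos\gamma+1>0$. By symmetry, $F$ also increases in $v$. Since
$\bar u+\bar v-2\cos\gamma=\sin\gamma\sin\psi/(\cos\theta\cos\omega)$,
equation \eqref{eq:det} yields $F\le\sin(\psi-\gamma)/\sin\psi$. Together with
\eqref{eq:F},
\begin{align*}
 e_i\,\partial_i^2N+\frac{e_i\cos\gamma}{N}(\cos\gamma-\cos\psi)
 &\le\frac{\sin(\psi-\gamma)}{\sin\psi}\,(1-\cos\gamma\cos\psi)\\
 &=\cos\gamma-\cos\psi-\cot\psi\,\sin\gamma\,\bigl(1-\cos(\psi-\gamma)\bigr).
\end{align*}
The last expression is at most $\cos\gamma-\cos\psi$ because $\psi<\pi/2$.
Rearranging proves the lemma.
\end{proof}

\subsection{Faces}\label{app:face}

\begin{proof}[Proof of Lemma~\ref{lem:face}]
Identify both spans with $\R^n$, and write $G=G_0+rE$ with $G_0=\G(0,\bar e)$ and
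$E=\G(z,0)$.

\prt1 Let $\Pi$ and $\Pi'$ be the spectral projectors of $GG^\top$ and
$G^\top G$ for their $|I|$ smallest eigenvalues. At $r=0$ these eigenvalues are
zero and the others are positive. The projectors are thus analytic in
$(r,z,\bar e)$ near $r=0$, and their values there satisfy
$\Pi_0G_0=G_0\Pi_0'=0$. The matrix $\Pi G=\Pi G\Pi'$ vanishes at $r=0$, where its
derivative in $r$ is
\[
 \tilde E=\Pi_0E\Pi_0'=\sum_{i\in I}z_i\tilde x_i\tilde s_i^\top .
\]
Hence $\hat G=G-\Pi G+r^{-1}\Pi G$ is analytic, and at $r=0$ it equals the
invertible matrix $G_0+\tilde E$. For $r>0$ it differs from $G$ only by a positive
rescaling of some singular values, so $\polar(\hat G)=\polar(G)$. The polar factor
is analytic on invertible matrices, which gives the extension. Finally, $G_0$ and
$\tilde E$ have orthogonal row spaces and orthogonal column spaces. So
$\polar(G_0+\tilde E)=\polar(G_0)+\polar(\tilde E)$, which is
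\eqref{eq:facegrad}.

\prt2 Fix $i\in I$ and define acute or zero angles by
$\cos\theta'=\|\tilde x_i\|_2$ and $\cos\omega'=\|\tilde s_i\|_2$. After
normalization, the projected families have leave-one-out angles
$\tilde\theta,\tilde\omega$ at $i$ given by
\[
 \cos\theta'\cos\tilde\theta=\cos\theta_i,\qquad
 \cos\omega'\cos\tilde\omega=\cos\omega_i .
\]
They therefore satisfy Assumption~\ref{ass}. Lemma~\ref{lem:align} and Euler's
identity give $\chi_i\in[0,1]$. After rescaling coordinates,
Lemma~\ref{lem:curv} gives
\[
 z_i\,\partial_i^2\tilde N\le(1-\chi_i)\bigl(\partial_i\tilde N-\beta\bigr),
 \qquad \beta=\cos\theta'\cos\omega'\cos(\tilde\theta+\tilde\omega).
\]
The number $\ell=x_i^\top\polar(G_0)s_i$ satisfies
$|\ell|\le\sin\theta'\sin\omega'$. Also
$\sin^2\theta'+\cos^2\theta'\sin^2\tilde\theta=\sin^2\theta_i$, and likewise for
$\omega_i$. By Cauchy--Schwarz,
\[
 \ell+\beta\ge\cos\theta_i\cos\omega_i-\sin\theta'\sin\omega'
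 -(\cos\theta'\sin\tilde\theta)(\cos\omega'\sin\tilde\omega)\ge\cos\psi_i .
\]
Thus $\partial_i\tilde N-\beta\le\ell+\partial_i\tilde N-\cos\psi_i$, and
\eqref{eq:facecurv} follows.
\end{proof}

\subsection{From the network to the flows}\label{app:net}

The count of gate changes below is standard \cite{du}, and the estimate for the
buffer follows \cite{rc}.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
By the central limit theorem, $e(W_0)$ has a Gaussian limit. For Gaussian $w$,
the vector $(w^\top x_i)_i$ has full support in $\R^n$. The functions
$\max\{0,w^\top x_i\}$ are therefore linearly independent, and the limiting
covariance is nonsingular. By tightness, it suffices to work on an event
$\|e(W_0)\|_2\le R$. Constants below may depend on $R,T,\varepsilon$ and the data.

\prt1 All updates satisfy $\|O_k\|_2\le2$, so the iterates stay in the convex set
$\{\|W-W_0\|_2\le2T\}$. If the gate of unit $r$ on $x_i$ differs between $W_0$
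and such a $W$, then $|w_r(0)^\top x_i|\le m^{-1/3}$ or
$|(w_r-w_r(0))^\top x_i|>m^{-1/3}$. The expected number of units of the first
kind is $O(m^{2/3})$, and there are at most $4T^2m^{2/3}$ of the second kind.
Hence $\sup_W\|s_i(W)-s_i(W_0)\|_2\to0$ in probability.

The Gram matrix $Q_m$ of the $s_i(W_0)$ tends to $Q$. Multiplying the matrix with
these rows by $Q^{1/2}Q_m^{-1/2}$ gives vectors $s_i\in\R^m$ with Gram matrix $Q$
such that $\zeta:=\sup_{i,W}\|s_i(W)-s_i\|_2\to0$ in probability. We use these
vectors to define $\G$.

\prt2 Write $e^k=e(W_k)$ and $g^k_i=-x_i^\top O_ks_i$, and let
$\delta=\zeta+\eta/(1-\mu)$. Integrating the derivative of $f$ along the segment
from $W_{k-1}$ to $W_k$ gives
\begin{equation}\label{eq:step}
 e^k-e^{k-1}=-\eta\,\bigl(g^k+O(\zeta)\bigr).
\end{equation}
In particular, the residuals are bounded and move by $O(\eta)$ per step. With
$S_k=\sum_{j<k}\mu^j$ we have $\sum_{j<k}j\mu^j\le S_k/(1-\mu)$. Consequently,
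\begin{equation}\label{eq:buffer}
 -G_k=\G(e^{k-1})+O(\zeta),\qquad -B_k/S_k=\G(e^{k-1})+O(\delta).
\end{equation}
These bounds hold in nuclear norm, since each error is a weighted sum of rank-one
terms.

\prt3 For the classical scalar map $\Phi_K$, the number
$\epsilon_K=\max_{[0,1]}x(1-\Phi_K(x))$ tends to zero by Dini's theorem. Put
$\epsilon_K=0$ for the exact update. In both cases $\|O_k\|_2\le1$ and
$\langle B_k,O_k\rangle\ge\|B_k\|_*-n\epsilon_K\|B_k\|_F$, because $B_k$ has rank
at most $n$. Thus
\[
 \langle g^k,z\rangle\le N(z)\ \text{ for all }z,\qquad
 \langle g^k,e^{k-1}\rangle\ge N(e^{k-1})-O(\delta+\epsilon_K).
\]
Let $\hat e$ interpolate the points $\hat e(k\eta)=e^k$ linearly. These two
inequalities, \eqref{eq:step} and \eqref{eq:polar} give, at almost every time,
\[
 \frac d{dt}\frac12\|\hat e-e\|_2^2
 \le\bigl[N(e)-N(\hat e)+O(\delta+\epsilon_K)\bigr]
   +\bigl[N(\hat e)-N(e)\bigr]=O(\delta+\epsilon_K).
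\]
Integration proves (a).

\prt4 The map $\NS$ is a normalization followed by a fixed matrix polynomial. It
is therefore Lipschitz in Frobenius norm outside any ball around zero, with a
constant independent of the dimensions. While $\|e^{k-1}\|_2\ge\varepsilon/2$,
equations \eqref{eq:step} and \eqref{eq:buffer} make $e^k$ an Euler step for
\eqref{eq:tuned} with error $O(\eta\delta)$. Gr\"onwall's inequality bounds the
distance to the flow by $O(\delta)$. For small $\delta$, this keeps
$\|e^k\|_2\ge\varepsilon/2$ as long as the decreasing quantity $\|e(k\eta)\|_2$ is
at least $\varepsilon$. The claim about $A_k$ then follows from
\eqref{eq:buffer}.
\end{proof}

\subsection{Random inputs}\label{app:random}

Put $a=1/\pi$ and $b=\frac12-a$. Estimates in this subsection hold with
probability tending to one, uniformly over the indices. We use two standard
facts. First, a $1$-Lipschitz function on the sphere is within
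$O(\sqrt{\log d/d})$ of its mean, except with probability $d^{-10}$. Second, the
extreme eigenvalues of $\Gamma$ tend to $(1\pm\sqrt\rho)^2$. This is the theorem
of Bai and Yin \cite{baiyin} for Gaussian rows, and normalizing the rows changes
the eigenvalues by a factor $1+o(1)$.

The first fact gives $\Gamma_{ij}=O(\sqrt{\log d/d})$ for $i\ne j$. Expanding the
arcsine in \eqref{eq:Q}, as in \cite{elkaroui}, yields
\begin{equation}\label{eq:lin}
 \bigl\|Q-\tfrac12\mathbf 1\mathbf 1^\top-bI-a\Gamma\bigr\|_2
 \le n\max_{i\ne j}|\Gamma_{ij}|^3=o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The span of the other inputs has dimension $n-1$ and is independent of $x_i$, so
$\cos^2\theta_i=1-\rho+o(1)$.

\prt1 We compute $\omega_i$. Let $R=(bI+a\Gamma)^{-1}$, so $\|R\|_2\le1/b$. By
\eqref{eq:lin} and the Sherman--Morrison formula,
\[
 (Q^{-1})_{ii}=R_{ii}-\frac{(R\mathbf 1)_i^2}{2+\mathbf 1^\top R\mathbf 1}+o(1).
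\]
The denominator is of order $n$. The law of $R$ is invariant under conjugation by
a random diagonal sign matrix, so Hoeffding's inequality gives
$(R\mathbf 1)_i=O(\sqrt{\log n})$. Hence $(Q^{-1})_{ii}=R_{ii}+o(1)$. The Schur
complement formula gives
\[
 \frac1{R_{ii}}
 =b+ab\;x_i^\top\Bigl(bI+a\sum_{j\ne i}x_jx_j^\top\Bigr)^{-1}x_i .
\]
The quadratic form concentrates around the normalized trace of the inverse, and
restoring the term $j=i$ changes the trace by at most $1/b$. Thus
$1/R_{ii}=q_d+o(1)$, where $q_d=b+a(1-n/d)+ab\tr(R)/d\ge b$. Substituting
$\tr R=n/q_d+o(n)$ shows that $h(q_d)=o(1)$, where
\[
 h(t)=t-\tfrac12+a\rho-ab\rho/t .
\]
On $(0,\infty)$ we have $h'\ge1$, and $h$ has a unique zero $q$. We conclude that
$\cos^2\omega_i=q+o(1)$ and
\[
 \cos\psi_i=\sqrt{(1-\rho)q}-\sqrt{\rho(1-q)}+o(1).
\]
The limit has the sign of $q-\rho$. Since $h(\rho)=(1+a)(\rho-\rho_*)$, this
proves (a).

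\prt2 Let $\xi=\sum_{j<n}\bar e_jx_j$ be the projection of $x_n$ onto the span of
the other inputs, so $\|\xi\|_2^2\to\rho$. Each $\bar e_j$ is the inner product of
$x_n$ with a dual vector of $x_1,\ldots,x_{n-1}$. These dual vectors are
independent of $x_n$ and have norm $O(1)$. Hence $\|\bar e\|_\infty=o(1)$, and
almost surely all $\bar e_j\ne0$.

Let $\bar s=\frac1n\sum_js_j$. Both $\|\bar s\|_2^2$ and $\bar s^\top s_n$ tend to
$\frac12$. By \eqref{eq:lin}, the matrix with rows $s_j-\bar s$ has spectral norm
$O(1)$. Therefore $\|\G(\bar e,0)-\xi\bar s^\top\|_2=o(1)$, and the leading
singular vectors of $\G(\bar e,0)$ are $\xi/\|\xi\|_2+o(1)$ and
$\sqrt2\,\bar s+o(1)$. With $U=\polar(\G(\bar e,0))$, it follows that
\[
 x_n^\top Us_n=\xi^\top Us_n=\sqrt{\rho/2}+o(1).
\]
Apply \eqref{eq:facegrad} with $I=\{n\}$, after changing signs. As
$e_n\uparrow0$, the rate $\frac d{dt}|e_n|$ at $(\bar e,e_n)$ tends to
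\[
 x_n^\top Us_n-\cos\theta_n\cos\omega_n=\sqrt{\rho/2}-\sqrt{(1-\rho)q}+o(1).
\]
The leading term is positive exactly when
\[
 h\Bigl(\frac{\rho}{2(1-\rho)}\Bigr)
 =\frac{\rho}{2(1-\rho)}-\frac12+a\rho-2ab(1-\rho)>0 .
\]
This expression increases in $\rho$ and exceeds $0.001$ at $\rho=0.456$.
Continuity of $\nabla N$ on open orthants completes the proof of (b).
\end{proof}

\subsection{The tuned coefficients}\label{app:tuned}

We first verify \eqref{eq:Phi}. Proposition~1 of \cite{rc} and its proof show
that the iterates of $[0,1]$ under $\phi$ stay in $[0,1.2024]$, that
$\Phi\ge0.68$ on $[1/400,1]$, and that $\phi^{\circ4}(1/400)<0.35$ and
$\Phi(1/400)>1$. On $[0,0.55]$, $\phi$ increases and $\phi(x)/x$ decreases. So
$\Phi(x)/x$ decreases on $(0,1/400]$ and is at least $400$ there. Also
$\phi(x)\le3.4445x$ on $[0,1.2024]$, and $3.4445^5<485$. We need three orbits,
rounded here to five decimals:
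\[
\begin{array}{c|ccccc}
 x&\phi&\phi^{\circ2}&\phi^{\circ3}&\phi^{\circ4}&\Phi\\\hline
 1&0.70100&1.11362&0.72071&1.08997&0.69644\\
 0.9995&0.70136&1.11321&0.72017&1.09065&0.69696\\
 12^{-1/2}&0.88355&0.84371&0.90685&0.80851&0.96311
\end{array}
\]
The successive images of $[0.9995,1]$ avoid the critical points $0.5545\ldots$
and $1.0501\ldots$ of $\phi$. Thus $\Phi$ is monotone on that interval, which
gives the last bound in \eqref{eq:Phi}.

\begin{proof}[Proof of Theorem~\ref{thm:tuned}(a)]
Let $G=\G(e)$ and expand $\NS(G)-0.94\polar(G)$ in the singular vectors of $G$.
By \eqref{eq:Phi}, the coefficients have magnitude at most $0.27$ where
$\sigma_a\ge\|G\|_F/400$, and at most $1$ elsewhere. Let $\Pi$ and $\Pi'$ project
onto the left and right singular vectors of the second kind. The dual vectors
satisfy $Gs^*=e_ix_i$ and $G^\top x^*=e_is_i$, so
\[
 \|\Pi x_i\|_2\,\|\Pi's_i\|_2\le
 \frac1{\cos\theta_i\cos\omega_i}\Bigl(\frac{\|G\|_F}{400\,e_i}\Bigr)^2 .
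\]
The claim follows from Lemma~\ref{lem:align} and
$\cos\theta_i\cos\omega_i\ge\cos\psi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}(b)]
The flow is odd, so assume $e_i>0$. Put $x=x_i$, $s=s_i$,
$r=\|e_{-i}\|_2/e_i$, $E=\G(e_{-i})/e_i$ and
$\tilde E=(I-xx^\top)E(I-ss^\top)$.

\prt1 With probability tending to one, for all $i$ and all such $e$,
\begin{equation}\label{eq:three}
 \|E\|_F\le\tfrac32r,\qquad\|\tilde E\|_F\ge\tfrac12r,\qquad
 |x^\top Es|\le\tfrac14r .
\end{equation}
Indeed, the Gram matrix of a family of rank-one matrices is the entrywise product
of the Gram matrices of their factors. The Schur product theorem gives
$\|E\|_F^2\le\lambda_{\max}(\Gamma)r^2$, and $(1+\sqrt\rho)^2<9/4$. The Gram
matrix of the vectors $(I-ss^\top)s_j$, $j\ne i$, is a Schur complement of $Q$,
so its smallest eigenvalue is at least $\lambda_{\min}(Q)$. The same theorem then
gives
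\[
 \|\tilde E\|_F^2\ge\lambda_{\min}(Q)\min_{j\ne i}(1-\Gamma_{ij}^2)\,r^2 .
\]
By \eqref{eq:lin}, $\lambda_{\min}(Q)\ge\frac12-\frac3{4\pi}>0.26$. Finally,
$|x^\top Es|^2\le r^2\sum_{j\ne i}\Gamma_{ij}^2Q_{ij}^2$, and by concentration the
sum tends to $\rho/4<1/16$.

\prt2 Let $0<r\le1/50$. Write $G=xs^\top+E=\sum_a\sigma_au_av_a^\top$ with
decreasing singular values, and let $\nu^2=\sum_{a\ge2}\sigma_a^2$. By
\eqref{eq:three} and the Eckart--Young theorem,
\[
 0.995\le\sigma_1\le\|G\|_F\le1.006,\qquad \nu\le\|E\|_F\le0.03,\qquad
 \sigma_1/\|G\|_F\ge0.9995 .
\]
Since $\sigma_1u_1=(s^\top v_1)x+Ev_1$, the sine of the angle between $u_1$ and
$x$ is at most $\|E\|_F/\sigma_1$. The same holds for $v_1$ and $s$. Hence
\begin{equation}\label{eq:nu}
 \sum_{a\ge2}|u_a^\top x|\,|v_a^\top s|\le2.3r^2,\qquad
 \nu\ge\|\tilde E\|_F-\frac{\|E\|_F^2}{\sigma_1}\ge\frac r2-2.3r^2 .
\end{equation}
The second bound comes from compressing the expansion of $G$ to
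$x^\perp\times s^\perp$, where $G$ equals $\tilde E$.

\prt3 Write $O=\NS(G)=\lambda G+\sum_{a\ge2}o_au_av_a^\top$, where
\[
 0<\lambda=\frac{\Phi(\sigma_1/\|G\|_F)}{\sigma_1}\le0.701,\qquad
 o_a=\Phi(\sigma_a/\|G\|_F)-\lambda\sigma_a,\qquad |o_a|\le1.21 .
\]
For $a\ge2$, \eqref{eq:Phi} gives
$\Phi(\sigma_a/\|G\|_F)\ge(\sigma_a/\nu)\min\{397\nu,0.68\}$. Using
$\nu\le\|E\|_F$, \eqref{eq:three} and \eqref{eq:nu},
\begin{align*}
 \langle E,O\rangle
 &=\lambda\bigl(x^\top Es+\|E\|_F^2\bigr)
   +\sum_{a\ge2}o_a\bigl(\sigma_a-(u_a^\top x)(v_a^\top s)\bigr)\\
 &\ge-0.176r+\nu\min\{397\nu,0.68\}-2.79r^2 .
\end{align*}
The flow satisfies $e_i\,r\dot r=-\langle E,O\rangle+r^2x^\top Os$, and
$|x^\top Os|\le1.21$. Therefore
\[
 e_i\,\dot r\le0.176+4r-\min\Bigl\{397r\bigl(\tfrac12-2.3r\bigr)^2,\;
 0.68\bigl(\tfrac12-2.3r\bigr)\Bigr\}.
\]
The first entry of the minimum is at least $95r$ on $[0.002,0.004]$ and at least
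$81r$ on $[0.004,0.02]$. The second is at least $0.3$. So $e_i\dot r\le-0.005$
whenever $1/500\le r\le1/50$, and both cones are forward invariant. If $\tau$ is
the time at which the origin is reached, then $e_i\le1.21(\tau-t)$ and
$\int^\tau dt/e_i=\infty$. The trajectory must therefore enter the smaller cone
before time $\tau$.

\prt4 For $r\le1/500$, the normalized singular values
$\hat\sigma_a=\sigma_a/\|G\|_F$ satisfy
$\sum_{a\ge2}\hat\sigma_a^2\le9.1\cdot10^{-6}$. In
$\mathcal A(e)=\sum_a\hat\sigma_a\Phi(\hat\sigma_a)$, the first term lies in
$[0.696,0.697]$ by \eqref{eq:Phi}. The other terms are nonnegative and sum to at
most $485\cdot9.1\cdot10^{-6}<0.005$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}(c)]
Here $\theta_i=0$, so Assumption~\ref{ass} holds, and
$Q=\frac12(I+\mathbf 1\mathbf 1^\top)$. Take the $x_i$ to be the standard basis
and the $s_i$ to be the columns of $Q^{1/2}$. Let $g$ be the polynomial with
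$\Phi(x)=xg(x^2)$, and let $F'=g$. Define
\[
 p_i=\frac{e_i^2}{\|e\|_2^2},\qquad C(p)=Q^{1/2}\diag(p)\,Q^{1/2},\qquad
 \mathcal F(p)=\tr F(C(p)).
\]
Then \eqref{eq:tuned} reads $\dot e_i=-e_if_i/\|e\|_2$, where
$f_i=s_i^\top g(C(p))s_i=\partial_i\mathcal F(p)$. Consequently,
\[
 \frac d{dt}\mathcal F(p)
 =-\frac2{\|e\|_2}\Bigl(\sum_ip_if_i^2-\Bigl(\sum_ip_if_i\Bigr)^2\Bigr)\le0 .
\]
It suffices to show that $p^*=\mathbf 1/6$ is a strict local minimum of
$\mathcal F$ on the simplex. Trajectories starting with $p$ near $p^*$ then keep
$p$ near $p^*$ until they reach the origin.

By symmetry, $p^*$ is a critical point on the simplex. The matrix $C(p^*)=Q/6$ has
the simple eigenvalue $7/12$ and the fivefold eigenvalue $1/12$. The second
derivative of $\mathcal F$ in a direction $h\perp\mathbf 1$ is
$\sum_{a,a'}g[\lambda_a,\lambda_{a'}]\,C(h)_{aa'}^2$. Here entries are taken in an
eigenbasis, and $g[\cdot,\cdot]$ is the divided difference at the eigenvalues of
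$C(p^*)$. The entry of $C(h)$ at the simple eigenvalue is zero. The two
off-diagonal blocks have total squared norm $\frac7{12}\|h\|_2^2$, and the
remaining block has squared norm $\frac16\|h\|_2^2$. The second derivative is thus
\[
 \frac{\|h\|_2^2}6\Bigl(7g\bigl(\tfrac7{12}\bigr)-7g\bigl(\tfrac1{12}\bigr)
 +g'\bigl(\tfrac1{12}\bigr)\Bigr).
\]
Along the tabulated orbit of $12^{-1/2}$, the rounded values of $\phi'$ are
$2.321$, $-1.548$, $-1.606$, $-1.466$ and $-1.579$. So $\Phi'(12^{-1/2})>13$,
while $g(1/12)=\sqrt{12}\,\Phi(12^{-1/2})<3.5$. It follows that
\[
 g'(1/12)=6\bigl(\Phi'(12^{-1/2})-g(1/12)\bigr)>57 .
\]
Since $g(7/12)>0$, the second derivative is positive for all $h\ne0$.
\end{proof}

\end{document}
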